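# How Many Expert Demonstrations Does a Deterministic Lipschitz MDP Need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imitation Learning, Nonparametric Methods, Minimax Lower Bounds, Lipschitz MDPs.

## Summary

Castellano et al. (2025) build a policy from value-labelled expert trajectories and argue that covering the initial states with demonstrations makes it near-optimal. We determine the best guarantee of this kind when the dynamics are deterministic and the dynamics, reward and optimal action-value function are Lipschitz. Covering the initial states suffices if trajectories separate more slowly than rewards are discounted. Otherwise, in the worst case, it does not suffice for any method, and the optimal rate depends on the state space as well.

## Contribution(s)

i) For every initial distribution on a cube, we prove upper and lower bounds on the probability of a large suboptimality gap. They agree up to constant factors in the budget, the gap and the probability.
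**Context:** The learner knows the initial distribution and may start the expert anywhere. The constants depend on the dimension and on the Lipschitz constant of the dynamics.

ii) For a $k$-dimensional initial distribution in $d>k$ dimensions, we find the minimax rate. Above a threshold on the expansion of the dynamics, the effective dimension is a weighted harmonic mean of $k$ and $d$.
**Context:** Under our assumptions, the guarantee stated by Castellano et al. (2025) would give dimension $k$. Castellano, Pan & Mallada (2025) prove a guarantee of that form below the threshold.

iii) For $d\ge2$, smooth dynamics with sufficiently large fixed derivative bounds come arbitrarily close to this worst-case exponent.
**Context:** The rewards in these instances are only Lipschitz.

## Abstract

Consider a deterministic MDP on $[-1,1]^d$ with discount $\gamma$, $\lambda$-Lipschitz dynamics ($\lambda>1$), and Lipschitz reward and optimal $Q$-function. A learner knows the initial distribution and may request $n$ optimal trajectories, labelled with their values, from states of its choice. If the initial distribution is regular of dimension $k<d$, we show that the minimax expected suboptimality has order $n^{-1/k}$ when $\gamma\lambda<1$, order $n^{-1/k}\log n$ when $\gamma\lambda=1$, and order
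$$n^{-\frac{\alpha}{k}-\frac{1-\alpha}{d}},\qquad \alpha=\frac{\log(1/\gamma)}{\log\lambda},$$
when $\gamma\lambda>1$. These rates follow from tail bounds that hold for every initial distribution. The lower bound applies to adaptive learners that know the dynamics. The upper bound is attained by a nearest-neighbor-type policy that collects its data in one batch and ignores the value labels.

## 1 Introduction

Control tasks often start on a small part of their state space. In the larger experiment of Castellano et al. (2025), the state has twelve coordinates and the initial states lie on a five-dimensional sphere. Which of these dimensions determines the number of demonstrations needed?

The analysis of Castellano et al. points to the smaller one. Assuming that $Q^\star$ is $L$-Lipschitz, their policy evaluation theorem bounds the suboptimality at a state by $2L$ times its distance to the data. A $k$-dimensional initial set would then need $O(\varepsilon^{-k})$ demonstrations for accuracy $\varepsilon$. That theorem needs an additional hypothesis (Example 3.1). The natural fallback is to cover all $d$ dimensions, using $O(\varepsilon^{-d})$ demonstrations.

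For deterministic $\lambda$-Lipschitz dynamics with $\gamma\lambda>1$, we show that the answer lies strictly between the two. The optimal number of demonstrations has order $\varepsilon^{-D}$, where
$$\frac1D=\frac\alpha k+\frac{1-\alpha}d .$$

To see why, note that $n$ demonstrations can cover the initial set at a fine scale $h\approx n^{-1/k}$ and the whole space at a coarse scale $\delta\approx n^{-1/d}$. The learner's distance to the data starts at $h$, grows by at most a factor $\lambda$ per step, and never exceeds $\delta$. By the time it reaches $\delta$, losses are discounted by $(h/\delta)^\alpha$. The total loss is therefore about $h^\alpha\delta^{1-\alpha}$.

Covering the whole space looks wasteful, since a learner that knows the dynamics could query only the states it will reach. Our main result is that, in the worst case, this saves only constant factors.

**Contributions:** In the model of Section 2, we prove the following.

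- *Policy evaluation:* A stationary nonparametric policy has a computable suboptimality certificate whenever the demonstrations coarsely cover the state space (Theorem 3.3).
- *Optimality:* For every initial distribution, the resulting tail bound is optimal up to constants (Theorems 4.1 and 4.2). This gives the rates above (Corollary 4.3).
- *Smoothness and resets:* For $d\ge2$, the lower bound holds for uniformly smooth dynamics with an arbitrarily small loss in the exponent (Theorem 5.1). Starting demonstrations only from initial states can be polynomially worse (Proposition 5.2).

## 2 Problem setup

Let $\mathcal S=[-1,1]^d$ with the Euclidean norm, and let $\mathcal A=[-2,2]$. The upper bounds hold for any compact action space. Fix $\gamma\in(0,1)$, $\lambda>1$, $L>0$ and an initial distribution $\rho$ on $\mathcal S$. Lipschitz constants on $\mathcal S\times\mathcal A$ refer to $\|s-s'\|+|a-a'|$.

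**Assumption 2.1 (Admissible MDP).** Transitions are given by a $\lambda$-Lipschitz map $f:\mathcal S\times\mathcal A\to\mathcal S$. The reward $r$ and the optimal action-value function $Q^\star$ are $L$-Lipschitz. The expert is a deterministic optimal policy.

**Definition 2.2 (Learners).** A *learner with budget $n$* knows $\rho,\gamma,\lambda,L$ and makes at most $n$ queries, which may be adaptive and randomized. A query names a state $x_0$ and returns the infinite expert trajectory $(x_t,a_t,Q^\star(x_t,a_t))_{t\ge0}$. The learner then outputs a policy $\pi$, which may be randomized and may depend on past states and actions.

An *informed* learner is also given $f$. It also sees the functions $r(x_t,\cdot)$ and $Q^\star(x_t,\cdot)$ at every returned state.

The *gap* of the output is $\Delta(s)=V^\star(s)-V^\pi(s)\ge0$. In our statements, $\mathbb E$ averages over the learner's randomness.

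**Two basic quantities.** The mass that $n$ balls of radius $h$ must leave uncovered is
$$u_n(h)=\min_{X\subset\mathcal S,\ |X|\le n}\rho\{s:\operatorname{dist}(s,X)>h\}.$$
The minimum exists by compactness and Fatou's lemma. The discounted cost of an error that starts at $h$ and saturates at $\delta$ is
$$\Phi(h,\delta)=\sum_{t\ge0}\gamma^t\min\{\lambda^th,\delta\}.$$
This function is nondecreasing in both arguments, and $\Phi(ch,c\delta)=c\,\Phi(h,\delta)$.

For $0<h\le\delta$ and $T=\lceil\log_\lambda(\delta/h)\rceil$, we have $\Phi(h,\delta)=h\sum_{t<T}(\gamma\lambda)^t+\delta\gamma^T/(1-\gamma)$. Hence, with $\alpha=\log(1/\gamma)/\log\lambda$ and constants depending on $\gamma$ and $\lambda$,
$$\Phi(h,\delta)\asymp\begin{cases}h,&\gamma\lambda<1,\\ h\,(1+\log(\delta/h)),&\gamma\lambda=1,\\ h^\alpha\delta^{1-\alpha},&\gamma\lambda>1.\end{cases}\tag{1}$$

**Definition 2.3 (Regular distribution).** For real $k\in(0,d]$, we call $\rho$ *$k$-regular* if there is a constant $C_0$ such that:

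i) every ball of radius $h$ has mass at most $C_0h^k$;

ii) $u_n(C_0n^{-1/k})=0$ for every $n\ge1$.

Uniform distributions on $k$-dimensional cubes and spheres are examples.

## 3 Nonparametric policies

Castellano et al. (2025) set $V_{\rm lb}(s)=\max_i\{Q_i-L\|s-s_i\|\}$ and play the action of a maximizing sample. Their Theorem 3.4 states that $V^\pi\ge V_{\rm lb}$ whenever $Q^\star$ is $L$-Lipschitz and the expert data contain the successor of each sample. (We refer throughout to the review version of their paper.) This can fail.

**Example 3.1.** Take $d=1$, let $f(s,a)$ be $\lambda s$ clipped to $[-1,1]$, and let $r(s,a)=-L|a-s|$. Then $V^\star=0$ and $Q^\star=r$. The dataset $\{(0,0,0)\}$ contains its own successor, and its greedy policy always plays $0$. For $s\ne0$,
$$V^\pi(s)=-L\,\Phi(|s|,1)<-L|s|=V_{\rm lb}(s).$$
If $\gamma\lambda\ge1$, then $\Phi(|s|,1)/|s|\to\infty$ as $s\to0$. So no larger constant in $V_{\rm lb}$ restores the inequality.

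Their proof needs $V_{\rm lb}=V^\star$ at the learner's next state $f(s,a_i)$, but the data give this only at $f(s_i,a_i)$. We keep their idea of acting greedily on a bound, and use a bound that accounts for the drift between these two states.

**Definition 3.2 (Two-scale policy).** Let $(x^i_\ell,a^i_\ell)_{0\le\ell<H}$, with $H\ge1$, be finitely many truncated demonstrations. Suppose every state lies within $\delta$ of some start $x^i_0$. For $z\ge0$, put
$$B_H(z)=\frac{\delta}{1-\gamma},\qquad B_\ell(z)=\min\{z,\delta\}+\gamma B_{\ell+1}(\lambda z)\quad(\ell<H),$$
and define
$$\Gamma(s)=\min\big\{B_\ell(\|s-x^i_\ell\|):\ \|s-x^i_\ell\|\le\delta\big\}.$$
At $s$, the policy plays the action $a^i_\ell$ of the first minimizer.

**Theorem 3.3 (Policy evaluation).** *In every admissible MDP, the two-scale policy satisfies $\Delta(s)\le2L\,\Gamma(s)$ for all $s$. If $s$ is within $h$ of a start and $\lambda^Hh\ge\delta$, then $\Gamma(s)\le\Phi(h,\delta)$.*

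*Proof.* See Supplementary Material A.1. □

## 4 Algorithm and lower bound

> **Algorithm 1: Two-scale demonstrations**
>
> **Input:** an integer $n\ge1$ and a radius $h>0$.
>
> 1. Let $X_0$ attain $u_n(h)$.
> 2. Split $\mathcal S$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes, and let $X_1$ be their centers.
> 3. Set $\delta=2\sqrt d\,n^{-1/d}$ and $H=\max\{1,\lceil\log_\lambda(\delta/h)\rceil\}$.
> 4. Record $H$ expert steps from each point of $X_0\cup X_1$.
> 5. Return the policy of Definition 3.2.

**Theorem 4.1 (Upper bound).** *Algorithm 1 has budget $2n$. In every admissible MDP it satisfies*
$$\rho\big\{s:\Delta(s)>4\sqrt d\,L\,\Phi(h,n^{-1/d})\big\}\le u_n(h).$$

*Proof.* Every state is within $\delta$ of $X_1$. Apply Theorem 3.3 to the states within $h$ of $X_0$, and use $\Phi(h,\delta)\le2\sqrt d\,\Phi(h,n^{-1/d})$. □

**Optimality.** Our main theorem is the converse. It makes no assumption on $\rho$.

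**Theorem 4.2 (Lower bound).** *Let*
$$C=(2000d)^d,\qquad c=\frac{\lambda-1}{250000\,d^{3/2}\lambda(\lambda+1)}.$$
*For every $\rho$, $n\ge1$ and $h>0$, and every informed learner with budget $n$, there is an admissible MDP in which*
$$\mathbb E\,\rho\big\{s:\Delta(s)\ge c\,\gamma L\,\Phi(h,n^{-1/d})\big\}\ \ge\ \frac{u_{Cn}(h)}{8\cdot4^{d}}.$$
*Its dynamics do not depend on the action, and its optimal policy is unique and $1$-Lipschitz.*

*Proof.* See Supplementary Material A.2 and A.3. □

The hard dynamics have three stages. Write $\delta\approx n^{-1/d}$.

1. *Fold.* One $1$-Lipschitz step folds the initial distribution into a cube of side about $h/\delta$. A fixed fraction of it ends up spread over more than $n$ cells of size about $h$.
2. *Expand.* The cube is dilated by $\lambda$ per step until its cells have size about $\delta$.
3. *Park.* Each point enters an orbit of period two.

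Each cell carries a hidden sign that determines the optimal action. Even an infinite demonstration reveals at most one sign, while a wrong guess is charged for the rest of the episode.

Since these dynamics ignore actions, a rollout of any policy with expert labels at every step reveals no more than one informed query. The theorem therefore also covers interactive methods that use $n$ labelled rollouts.

Let $\mathfrak R_n=\inf\sup\mathbb E\int\Delta\,d\rho$, where the infimum is over learners with budget $n$ and the supremum is over admissible MDPs.

**Corollary 4.3 (Minimax rate).** *If $\rho$ is $k$-regular, then for $n\ge2$,*
$$c'\gamma L\,\Phi(n^{-1/k},n^{-1/d})\le\mathfrak R_n\le C'L\,\Phi(n^{-1/k},n^{-1/d}),$$
*where $c',C'>0$ depend only on $d,k,\lambda,C_0$. In particular, for $k<d$ and fixed $\gamma$,*
$$\mathfrak R_n\asymp L\cdot\begin{cases}n^{-1/k},&\gamma\lambda<1,\\ n^{-1/k}\log n,&\gamma\lambda=1,\\ n^{-\alpha/k-(1-\alpha)/d},&\gamma\lambda>1.\end{cases}$$
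*The same bounds hold for informed learners.*

*Proof.* For the upper bound, apply Theorem 4.1 with $\lfloor n/2\rfloor$ in place of $n$ and $h=C_0\lfloor n/2\rfloor^{-1/k}$. For the lower bound, apply Theorem 4.2 with $h=(2C_0Cn)^{-1/k}$, for which $u_{Cn}(h)\ge1/2$. Monotonicity and homogeneity of $\Phi$ absorb the constants, and (1) gives the three cases. □

Thus the rate $n^{-1/k}$ implied by the guarantee of Castellano et al. is optimal when $\gamma\lambda<1$. When $\gamma\lambda\ge1$ and $k<d$, no method attains it. Since $c'$ and $C'$ do not depend on $\gamma$, the dependence on the horizon is also sharp as $\gamma\to1$ with $\lambda$ fixed.

## 5 Further constructions

**Smooth dynamics.** The fold in Theorem 4.2 oscillates faster as $n$ grows, so one might hope that smoothness rules it out. However, repeating a fixed smooth fold has nearly the same effect.

**Theorem 5.1.** *Let $d\ge2$, $\gamma\lambda>1$ and $\eta>0$, and let $\rho$ be $k$-regular with $k<d$. There are $c''>0$ and a family $\mathcal F$ of $C^\infty$ maps $\mathcal S\to\mathcal S$, whose derivatives of each order are bounded uniformly over $\mathcal F$, with the following property. For every $n$ and every informed learner with budget $n$, some admissible MDP with $f(s,a)=F(s)$ and $F\in\mathcal F$ has*
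$$\mathbb E\int\Delta\,d\rho\ \ge\ c''L\,n^{-\alpha/k-(1-\alpha)/d-\eta}.$$

*Proof.* See Supplementary Material A.4. □

The derivative bounds depend on $\eta$ but not on $n$.

**Starting only from initial states.** The algorithm of Castellano et al. calls the expert only at states drawn from $\rho$. With unknown dynamics, this restriction costs a polynomial factor.

**Proposition 5.2.** *Let $\rho$ be uniform on $\mathcal S_0=[0,1]^k\times\{0\}^{d-k}$, for an integer $1\le k<d$. For every learner with budget $n$ that is not informed and queries only in $\mathcal S_0$, some admissible MDP has*
$$\mathbb E\int\Delta\,d\rho\ \ge\ 2^{-k-7}\gamma L\,\Phi(n^{-1/k},1).$$
*When $\gamma\lambda>1$, the right side has order $Ln^{-\alpha/k}$.*

*Proof.* See Supplementary Material A.5. □

For example, take $k=5$, $d=12$ and $\alpha=1/2$. A uniform cover of the state space uses order $\varepsilon^{-12}$ demonstrations, and any method of the kind in Proposition 5.2 needs at least order $\varepsilon^{-10}$. The optimal order is $\varepsilon^{-120/17}\approx\varepsilon^{-7.06}$.

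## 6 Related Work

**Nonparametric Policies.** The value-labelled oracle, and the idea of certifying a greedy policy by a Bellman inequality along demonstrations, come from Castellano et al. (2025). In a model predictive control setting, Castellano, Pan & Mallada (2025) prove such an inequality when $\gamma\lambda<1$, after enlarging the Lipschitz constant by $(1+\gamma\lambda)/(1-\gamma\lambda)$. Theorem 3.3 adapts this approach to all values of $\gamma\lambda$. For online control of deterministic systems, Yang et al. (2019) give optimal regret in terms of the dimension of the whole state-action space. Our bounds separate the roles of the initial distribution and the state space.

**Lipschitz MDPs.** Exponents of the form of $\alpha$ are known Hölder exponents of value functions. Maran et al. (2023) use them to convert the action error of behavior cloning into a loss in value, and Example 3.1 uses their clipped linear dynamics. Maran et al. (2024) use repeated dilation to prove a lower bound that is exponential in a finite horizon. Our construction adds the fold, which lets a low-dimensional distribution fill all dimensions, and the parking stage, which limits what a trajectory reveals. We are not aware of an earlier appearance of the exponent $\alpha/k+(1-\alpha)/d$.

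**Imitation Learning.** Ross et al. (2011) introduced DAgger, which queries the expert on the learner's own states. Rajaraman et al. (2020) prove minimax bounds for finite MDPs. Simchowitz et al. (2025) establish exponential compounding of errors for non-interactive imitation in continuous control with unknown dynamics. Viano et al. (2026) separate offline from interactive imitation when only the expert's $Q$-function is realizable. Proposition 5.2 uses the familiar mechanism of hiding information away from the expert's states. Theorems 4.2 and 5.1 hold even with known dynamics and arbitrary resets.

**Techniques.** Lemma A.1 is a standard hypercube-of-bumps argument. Lemma A.2 is a collision count in the style of universal hashing (Carter & Wegman, 1979). It spreads only a fraction of the mass. Mapping every point of a separated set bijectively onto a grid can force an unbounded Lipschitz constant (Dymond et al., 2018).

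## 7 Conclusion

In deterministic Lipschitz MDPs with Lipschitz $Q^\star$, it is minimax optimal up to constants to cover the initial states finely and the state space coarsely. Adaptivity, value labels and knowledge of the dynamics do not improve the worst-case order.

Our constants are large in $d$ and degrade as $\lambda\downarrow1$, so the continuous-time limit remains open. The hard MDP depends on $n$, and in Theorem 4.2 also on $h$. We do not treat stochastic transitions or policies that observe rewards after deployment.

# Supplementary Materials

## A Proofs

The *core* of a cube is the concentric closed cube with half the side length. We write $\{y\}$ for the coordinatewise fractional part of $y$, $|\mu|$ for the total mass of a measure, and $s^{(1)}$ for the first coordinate of $s$. Put $o=(1/2,0,\dots,0)$.

### A.1 Proof of Theorem 3.3

**Statement:** $\Delta\le2L\Gamma$. Moreover, $\Gamma(s)\le\Phi(h,\delta)$ if $s$ is within $h$ of a start and $\lambda^Hh\ge\delta$.

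*Proof.* By backward induction, each $B_\ell$ is nondecreasing and at most $\delta/(1-\gamma)$, with equality when $z\ge\delta$. Hence $0\le\Gamma\le\delta/(1-\gamma)$.

Fix $s$, and let $(x,a)=(x^i_\ell,a^i_\ell)$ be the selected sample. Put $z=\|s-x\|\le\delta$ and $s'=f(s,a)$. We claim that
$$\Gamma(s')\le B_{\ell+1}(\lambda z).$$
If $\ell+1<H$ and $\lambda z\le\delta$, this holds because $\|s'-x^i_{\ell+1}\|\le\lambda z$. Otherwise the right side equals $\delta/(1-\gamma)$. The claim gives $z\le\Gamma(s)-\gamma\Gamma(s')$.

The function $V^\star=\max_aQ^\star(\cdot,a)$ is $L$-Lipschitz, and $V^\star(x)=Q^\star(x,a)$. Therefore
$$V^\star(s)-Q^\star(s,a)\le2Lz\le2L\big(\Gamma(s)-\gamma\Gamma(s')\big).$$
Along the policy's trajectory, the Bellman equation gives the performance difference identity (Kakade & Langford, 2002)
$$\Delta(s_0)=\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big).$$
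The bounds on its terms telescope to $2L\Gamma(s_0)$.

For the second assertion, the nearest start is within $\min\{h,\delta\}$ of $s$, so $\Gamma(s)\le B_0(h)$. Unrolling the recursion gives $B_0(h)=\Phi(h,\delta)$ when $\lambda^Hh\ge\delta$. □

### A.2 Two lemmas

The first lemma turns a suitable dynamical system into a learning lower bound.

**Lemma A.1 (Hidden signs).** *Let $F:\mathcal S\to\mathcal S$ be $\lambda$-Lipschitz. Let $U_j\subset\mathcal S$ be finitely many disjoint open subsets of $\mathbb R^d$, and put $b_j(s)=\operatorname{dist}(s,\mathbb R^d\setminus U_j)$. Let $E_j\subset\mathcal S$ be disjoint Borel sets. Suppose that:*

*i) every forward orbit of $F$ meets at most one $U_j$;*

*ii) $\sum_{t\ge0}\gamma^tb_j(F^t(s))\ge G$ for all $s\in E_j$;*

*iii) after any $n$ or fewer of the sets $E_j$ are deleted, the rest have total $\rho$-mass at least $\nu$.*

*Then for every informed learner with budget $n$, some admissible MDP has $\mathbb E\,\rho\{\Delta\ge LG\}\ge\nu/2$. This MDP has $f(s,a)=F(s)$ and a unique optimal policy, which is $1$-Lipschitz.*

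*Proof.* For signs $\theta_j\in\{\pm1\}$, put $g_\theta=\sum_j\theta_jb_j$. Then $|g_\theta|\le1$. If $s\in U_i$ and $s'\in U_j$ with $i\ne j$, the segment between them contains a point outside $U_i\cup U_j$. Hence $b_i(s)+b_j(s')\le\|s-s'\|$. Since each $b_j$ is $1$-Lipschitz, it follows that $g_\theta$ is too.

Set $r_\theta(s,a)=-L|a-g_\theta(s)|$. Then $V^\star=0$, $Q^\star=r_\theta$, and the unique optimal policy is $g_\theta$. So the MDP is admissible.

Draw $\theta$ uniformly. By (i), the answer to a query depends on at most one sign, whose index is determined by the queried state. Condition on the learner's random seed and on the indices and values of these at most $n$ signs. This fixes the output policy and leaves the other signs independent and uniform.

Let $j$ be one of the other indices, and let $s\in E_j$. The states $s_t=F^t(s)$ and the law of the policy's actions do not depend on the remaining signs. If $\theta'$ is $\theta$ with sign $j$ flipped, the triangle inequality and (ii) give
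$$\Delta_\theta(s)+\Delta_{\theta'}(s)\ge L\sum_t\gamma^t|g_\theta(s_t)-g_{\theta'}(s_t)|\ge2LG.$$
So $\Delta_\theta(s)\ge LG$ with conditional probability at least $1/2$. Integrating over $s$ and using (iii) proves the bound on average over $\theta$, and hence for some $\theta$. □

The second lemma supplies condition (iii). From now on, $W$ is a $d\times d$ matrix with independent entries uniform on $[0,1/(2d)]$, and $\xi$ is an independent uniform point of $[0,1)^d$. The operator norm of $W$ is at most $1/2$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

**Lemma A.2 (Spreading).** *Let $m\ge1$, $h>0$ and $\beta\ge1/(mh)$. Let $\mu$ be a finite measure under which every closed sup-norm ball of radius $h$ has mass at most $|\mu|m^{-d}$. Let $E_j$ be finitely many disjoint sets, depending measurably on $(W,\xi)$, such that:*

*a) $\mu$-almost every $s$ belongs to $\bigcup_jE_j$ with probability at least $q$;*

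*b) if $s$ and $s'$ lie in the same $E_j$, then $\beta(I+W)(s-s')$ is within sup-distance $1/(4m)$ of $\mathbb Z^d$.*

*If $m^dq^2\ge4(5d)^dn$, then for some $(W,\xi)$, deleting any $n$ or fewer of the sets $E_j$ leaves $\mu$-mass at least $q|\mu|/2$.*

*Proof.* Fix $v=s-s'$ with $\|v\|_\infty>h$. Put $x=\beta\|v\|_\infty>1/m$ and $y=\beta(I+W)v$. We bound the probability that $s$ and $s'$ lie in the same set.

If $x\le1/3$, then
$$\frac1{2m}<\frac x2\le\|y\|_\infty\le\frac{3x}2\le\frac12.$$
The sup-distance from $y$ to $\mathbb Z^d$ is then $\|y\|_\infty$, so by (b) the probability is zero.

If $x>1/3$, choose $i$ with $|v_i|=\|v\|_\infty$ and condition on all columns of $W$ except column $i$. The coordinates of $y$ are then independent, and each is uniform on an interval of length $\ell=x/(2d)>1/(6d)$. Each is within $1/(4m)$ of an integer with probability at most
$$\frac{\ell+1}{2m\ell}\le\frac{1+6d}{2m}\le\frac{4d}m.$$
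So the probability that $s$ and $s'$ lie in the same set is at most $(4d/m)^d$.

Pairs with $\|v\|_\infty\le h$ have $\mu\otimes\mu$-mass at most $|\mu|^2m^{-d}$. Hence
$$\mathbb E\sum_j\mu(E_j)^2\le|\mu|^2\,\frac{1+(4d)^d}{m^d}\le|\mu|^2\Big(\frac{5d}m\Big)^d\le\frac{q^2|\mu|^2}{4n}.$$
By Cauchy–Schwarz, deleting at most $n$ sets leaves mass at least
$$\sum_j\mu(E_j)-\Big(n\sum_j\mu(E_j)^2\Big)^{1/2}.$$
By (a) and Jensen's inequality, this quantity has expectation at least $q|\mu|/2$. □

### A.3 Proof of Theorem 4.2

**Statement:** Every informed learner with budget $n$ has, in some admissible MDP, gap at least $c\gamma L\Phi(h,n^{-1/d})$ on expected $\rho$-mass at least $4^{-d}u_{Cn}(h)/8$.

*Proof.* Put
$$N=Cn,\qquad u=u_N(h),\qquad h'=h/\sqrt d,\qquad m=\lceil320\,d\,n^{1/d}\rceil\le321\,d\,n^{1/d}.$$
We may assume $u>0$.

**Step 1: Extract a diffuse part of $\rho$.** Partition $\mathcal S$ by half-open grid cubes of side $h'$, and list the masses of the pieces as $p_1\ge p_2\ge\cdots$. Each piece has diameter at most $h$. Choosing one point in each of the first $N$ pieces shows that $\sum_{i>N}p_i\ge u$.

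Scale $\rho$ down on each of the first $N$ pieces so that the piece has mass $p_N$. The resulting measure has total mass at least $\max\{u,Np_N\}$. After reflecting the first coordinate if necessary, at least half of this mass lies in $\{s^{(1)}\le0\}$. Let $\mu$ be the restriction to that half. Then $\mu\le\rho$ and $|\mu|\ge\frac12\max\{u,Np_N\}$.

A sup-norm ball of radius $h'$ meets at most $3^d$ pieces. Since $N\ge2(3m)^d$, its $\mu$-mass is at most
$$3^dp_N\le2\cdot3^d|\mu|/N\le|\mu|m^{-d}.$$

**Step 2: Spread it over cells.** Split $[0,1/2]^d$ into $m^d$ equal cubes $C_j$. Put $\beta=1/(mh')$ and
$$E_j=\big\{s\in\mathcal S:\ s^{(1)}\le0,\ \{\beta(I+W)s+\xi\}\in\operatorname{core}(C_j)\big\}.$$
The cores have side $1/(4m)$ and total volume $4^{-d}$. So (a) and (b) of Lemma A.2 hold with $q=4^{-d}$. Also $m^dq^2\ge(20d)^dn\ge4(5d)^dn$.

Fix the pair $(W,\xi)$ given by that lemma. Since $\mu\le\rho$, condition (iii) of Lemma A.1 holds with $\nu=4^{-d}u/4$.

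**Step 3: Expand and park.** Define
$$\varphi(x)=\min\{\lambda x,(1/4-x)_+\},\qquad R(v)=\varphi(\|v\|)\frac v{\|v\|},\qquad R(0)=0.$$
If $v,v'$ have norms $x,x'$ and form an angle $\omega$, then
$$\|R(v)-R(v')\|^2=(\varphi(x)-\varphi(x'))^2+2\varphi(x)\varphi(x')(1-\cos\omega)\le\lambda^2\|v-v'\|^2.$$
So $R$ is $\lambda$-Lipschitz.

Put $x_*=1/(4(1+\lambda))$. On $\|v\|\le x_*$ we have $R(v)=\lambda v$. On the shell $x_*<\|v\|<1/8$ we have $\|R(v)\|=1/4-\|v\|>1/8$ and $R(R(v))=v$.

This shell has thickness $(\lambda-1)/(8(\lambda+1))$, so it contains a cube
$$K=v_0+[0,w]^d,\qquad w=\frac{\lambda-1}{16\sqrt d\,(\lambda+1)}.$$
The ratio of the shell's radii is $(1+\lambda)/2<\lambda$. Hence the cubes $\lambda^{-i}K$, $i\ge0$, are disjoint, and those with $i\ge1$ lie in $\{\|v\|<x_*\}$. Let $K_j=v_0+2wC_j$. These subcubes have side $\delta_0=w/m$.

**Step 4: Fold and assemble.** Let $T\ge0$ be the least integer with $\lambda^T\ge6\delta_0/h'$. Apply $\tau(y)=\operatorname{dist}(y,\mathbb Z)$ coordinatewise, and set
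$$P(s)=\lambda^{-T}\big(v_0+2w\,\tau(\beta(I+W)s+\xi)\big).$$
The map $P$ takes values in $\lambda^{-T}K$, so $\|P\|<1/8$. It sends $E_j$ into $\lambda^{-T}\operatorname{core}(K_j)$. Its Lipschitz constant is at most $3w\beta\lambda^{-T}=3\lambda^{-T}\delta_0/h'\le1/2$.

Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[1/4,\infty)$, and be linear in between. Define
$$F(s)=o+R(s-o)+\chi(s^{(1)})P(s).$$
On $\{s^{(1)}\le1/4\}$ the term $R(s-o)$ vanishes, so $F$ has Lipschitz constant at most $\frac12+4\cdot\frac18=1$ there. On $\{s^{(1)}\ge1/4\}$ the last term vanishes, so $F$ is $\lambda$-Lipschitz there. Splitting segments at the common boundary shows that $F$ is $\lambda$-Lipschitz on $\mathcal S$. Also $\|F-o\|\le1/4$, so $F$ maps $\mathcal S$ into itself.

**Step 5: Apply Lemma A.1.** Put
$$U_j=o+\bigcup_{i=0}^T\lambda^{-i}\operatorname{int}K_j.$$
These sets are disjoint and lie within distance $1/8$ of $o$. For $\|v\|\le1/4$ we have $F(o+v)=o+R(v)$.

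An orbit that enters $U_j$ therefore stays in it until it reaches $o+\operatorname{int}K_j$. From then on it alternates between that point and a point farther than $1/8$ from $o$. This proves (i).

Let $s\in E_j$. For $0\le t\le T$, the state $F^{1+t}(s)$ lies in $o+\lambda^{t-T}\operatorname{core}(K_j)$, where $b_j\ge\lambda^{t-T}\delta_0/4$. For $t=T+2,T+4,\dots$ it lies in $o+\operatorname{core}(K_j)$, where $b_j\ge\delta_0/4$. So (ii) holds with
$$G=\frac{\gamma\delta_0}4\Big(\sum_{t<T}\gamma^t\lambda^{t-T}+\frac{\gamma^T}{1-\gamma^2}\Big)\ge\frac\gamma8\,\Phi(\lambda^{-T}\delta_0,\delta_0).$$
By minimality of $T$, we have $\lambda^{-T}\delta_0\ge\min\{\delta_0,h'/(6\lambda)\}$. Since $\Phi(\min\{x,\delta_0\},\delta_0)=\Phi(x,\delta_0)$,
$$G\ge\frac{\gamma}{48\lambda}\Phi(h',\delta_0)\ge\frac{\gamma\,w}{48\cdot321\,\lambda d}\,\Phi(h,n^{-1/d})\ge c\,\gamma\,\Phi(h,n^{-1/d}).$$
Lemma A.1 completes the proof. □

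### A.4 Proof of Theorem 5.1

**Statement:** For $d\ge2$, $\gamma\lambda>1$ and $k$-regular $\rho$ with $k<d$, a uniformly smooth family of dynamics forces expected gap $c''Ln^{-\alpha/k-(1-\alpha)/d-\eta}$.

*Proof.* Let $M$ be a large multiple of $8$, to be fixed at the end. Implicit constants may depend on $M,d,k,C_0,\gamma,\lambda$, but not on $n$ or on the integer $m$ below. After a reflection if necessary, the restriction $\mu$ of $\rho$ to $\{s^{(1)}\le0\}$ has mass at least $1/2$.

**Step 1: A fixed fold.** Fix two Lipschitz functions $\sigma,\chi:\mathbb R\to[0,1]$, independent of $M$, as follows. The function $\sigma$ is $1$-periodic, with $\sigma(y)=y$ on $[1/16,15/16]$. The function $\chi$ equals $1$ on $[3/32,9/32]$ and vanishes outside $[1/16,5/16]$.

Let $\Psi$ apply $y\mapsto\chi(y)\sigma(My)$ to each coordinate. It is $C_1M$-Lipschitz for an absolute constant $C_1$. Put $Y=[1/8,1/4)^d$ and $K=[1/2,3/4]^d$. Then:

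- $\Psi$ vanishes within distance $1/16$ of $K\cup\{0\}$;
- if $y\in Y$ and $\{My\}\in Y\cup K$, then $\Psi(y)=\{My\}$, and $\Psi$ is affine within distance $1/(32M)$ of $y$.

**Step 2: Realize the fold with Lipschitz constant $\lambda$.** Let $p=\lceil\log_\lambda(C_1M)\rceil$, which is at least $3$ for large $M$. Let $c_0,\dots,c_{p-1}$ be consecutive vertices of a regular $p$-gon with center $o$ and circumradius $1/16$, and put $c_p=c_0$. For a small $\epsilon\in(0,1)$ and $y\in[-2,2]^d$, define
$$\begin{aligned}
F_0(s)&=c_0+\epsilon\,\sigma((I+W)s+\xi)&&(s\in\mathbb R^d,\ s^{(1)}\le1/8),\\
F_0(c_0+\epsilon y)&=c_1+\epsilon\lambda^{1-p}\Psi(y),\\
F_0(c_i+\epsilon y)&=c_{i+1}+\epsilon\lambda y&&(1\le i<p).
\end{aligned}$$

For sufficiently small $\epsilon$, depending only on $d,\lambda,M$, the pieces of the domain are disjoint and $F_0$ takes values in $\mathcal S$. It is also $\lambda$-Lipschitz, as three cases show:

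- Within a piece, this follows from the formulas and from $\lambda^p\ge C_1M$.
- Between the cubes at $c_i$ and $c_j$, both the input and the output distance equal $\|c_i-c_j\|+O(\epsilon)$, and $\lambda>1$.
- Between the half-space and a cube, the input distance is at least $5/16-O(\epsilon)$ and the output distance is at most $1/8+O(\epsilon)$.

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $F_0$ in this way and compose with the projection onto $\mathcal S$. Then convolve with a fixed smooth even probability density supported in the ball of radius $\epsilon/(100M)$.

The resulting map $F$ is $\lambda$-Lipschitz and takes values in $\mathcal S$. Its derivatives are bounded independently of $(W,\xi)$. Let $\mathcal F$ be the family of these maps.

We have $F=F_0$ at any point where $F_0$ is affine on the surrounding ball of radius $\epsilon/(100M)$. By Step 1, this gives:

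- if $s^{(1)}\le0$ and $y=\{(I+W)s+\xi\}\in Y$, then $F(s)=c_0+\epsilon y$;
- if $y\in Y$ and $\{My\}\in Y\cup K$, then $F^p(c_0+\epsilon y)=c_0+\epsilon\{My\}$;
- an orbit in $c_0+\epsilon K$ moves to $c_1$ and then cycles through the vertices forever.

**Step 3: Apply the lemmas.** Split $K$ into $m^d$ equal cubes $K_j$, and put $U_j=c_0+\epsilon\operatorname{int}K_j$. No vertex lies in $c_0+\epsilon K$, so the last property above gives condition (i) of Lemma A.1.

By regularity, we can choose $h\asymp m^{-d/k}$ so that sup-norm balls of radius $h$ have $\mu$-mass at most $|\mu|m^{-d}$. Let $J\ge1$ be the least integer with $M^J\ge1/(mh)$. Then $M^J\lesssim m^\kappa$, where $\kappa=d/k-1$.

Write $y_i(s)=\{M^i((I+W)s+\xi)\}$, and put
$$E_j=\big\{s\in\mathcal S:\ s^{(1)}\le0,\ \ y_0(s),\dots,y_{J-1}(s)\in Y,\ \ y_J(s)\in\operatorname{core}(K_j)\big\}.$$

For fixed $s$, the point $y_0(s)$ is uniform. Since $8$ divides $M$, the event $y_i\in Y$ depends only on the $(i+1)$st base-$M$ digits of its coordinates. The point $y_J$ is uniform and independent of the first $J$ digits. So condition (a) of Lemma A.2 holds with
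$$q=8^{-d(J+1)}\gtrsim m^{-\zeta},\qquad \zeta=\frac{\kappa d\log8}{\log M}.$$
Condition (b) holds with $\beta=M^J$, because the cores have side $1/(8m)$.

Take $M$ large enough that $2\zeta<d$. We can then choose an integer $m\asymp n^{1/(d-2\zeta)}$ with $m^dq^2\ge4(5d)^dn$. Lemma A.2 provides $(W,\xi)$ for which condition (iii) of Lemma A.1 holds with $\nu=q/4$.

For $s\in E_j$, Step 2 gives $F^{1+pJ}(s)=c_0+\epsilon y_J(s)$. Define $\alpha_M$ by $\gamma^p=M^{-\alpha_M}$. Then condition (ii) holds with
$$G=\frac{\epsilon\,\gamma^{1+pJ}}{16m}\gtrsim m^{-1-\kappa\alpha_M}.$$
Lemma A.1 now gives
$$\mathbb E\int\Delta\,d\rho\ge\frac{LG\nu}{2}\gtrsim L\,n^{-(1+\kappa\alpha_M+\zeta)/(d-2\zeta)}.$$

As $M\to\infty$, we have $\zeta\to0$ and $\alpha_M\to\alpha$. The fraction in the exponent tends to $(1+\kappa\alpha)/d=\alpha/k+(1-\alpha)/d$. Fix $M$ so that it is within $\eta$ of this limit. □

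### A.5 Proof of Proposition 5.2

**Statement:** A learner that is not informed and queries only in $\mathcal S_0$ has, in some admissible MDP, expected gap at least $2^{-k-7}\gamma L\Phi(n^{-1/k},1)$.

*Proof.* Write $x$ for the first $k$ coordinates of a state and $y$ for its last coordinate. Split $[0,1]^k$ into $m^k$ equal cubes $C_j$, where $m=\lceil(2n)^{1/k}\rceil\le3n^{1/k}$. Draw independent uniform signs $\theta_0,\theta_1,\dots,\theta_{m^k}$, and put
$$g(x)=\sum_{j\ge1}\theta_j\operatorname{dist}(x,\mathbb R^k\setminus C_j).$$
Define
$$f(s,a)=\big(0,\dots,0,\ \min\{1,\max\{\lambda|y|,|a-g(x)|\}\}\big),\qquad r(s,a)=-\tfrac L2\,|a-g(x)-\theta_0y|.$$
The function $g$ is $1$-Lipschitz, with $|g|\le1/2$ and $g(0)=0$. So $V^\star=0$, $Q^\star=r$, and the MDP is admissible.

From $\mathcal S_0$, the expert plays $g(x)$, moves to the origin and stays there. A demonstration therefore reveals at most one sign, and never $\theta_0$. The cores of the cubes with unrevealed signs have total $\rho$-mass at least $2^{-k-1}$.

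Condition on the learner's seed and the revealed signs, and start in one of these cores. There $|g(x)|\ge1/(4m)$, and the sign of $g(x)$ is uniform and independent of the first action $a_0$. With probability at least $1/2$, we therefore have $|a_0-g(x)|\ge1/(4m)$. On this event,
$$y_t\ge\min\{1,\lambda^{t-1}/(4m)\}\qquad\text{for all }t\ge1,$$
whatever the later actions are.

The state-action trajectory is independent of $\theta_0$. Averaged over $\theta_0$, the loss at each time $t\ge1$ is thus at least $Ly_t/2$. The expected gap, averaged over all signs, is at least
$$2^{-k-3}\gamma L\,\Phi\big(\tfrac1{4m},1\big)\ge2^{-k-7}\gamma L\,\Phi(n^{-1/k},1).$$
Some choice of signs attains this bound. □
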